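\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Minimax Confidence Interval for a Normal Mean\\ from a Single Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One observation $X$ is drawn from a normal distribution with unknown mean and variance. We seek the randomized interval of expected length at most $hE|X|$ whose minimal coverage of the mean is largest. Portnoy (2017) proposed that a mixture of two invariant intervals, taken from a list of eight, is always optimal, and searched for it numerically. We find the optimal rule exactly at all confidence levels above about $73\%$. There are sharp thresholds $h_1\approx4.93$ and $h_2\approx3.16$. For $h\ge h_1$ the unique optimal invariant rule is $X/2\pm h|X|/2$. For $h_2\le h<h_1$ it is a specified mixture of two intervals, one of which is missing from the list. For $1<h<h_2$ two intervals do not suffice, and for $h$ slightly above $1$ no finite mixture does. For $h\ge h_1$ the solution extends to every dimension with no loss of coverage.
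\end{abstract}

\section{Introduction and basic formulas}

Let $X\sim\mathcal N(\mu,\sigma^2)$ with both parameters unknown, and put $\lambda=|\mu|/\sigma$. A \emph{rule} is the distribution $F$ of a random compact interval $J=[C,B]$, possibly empty, drawn independently of $X$. It reports the set $XJ$, and so is invariant under changes of scale and sign. Its \emph{length} is $E|J|$.

Write $\Pb=1-\Phi$ and $x(t)=|1-1/t|$. For $0<\lambda<\infty$ the ratio $\mu/X$ has density
\[
f_\lambda(t)=\lambda t^{-2}\varphi(\lambda x(t)),
\]
and $J$ has coverage $P(\lambda;J)=\int_Jf_\lambda$. In particular, if $c<1\le b$ and $d=x(b)$,
\begin{equation}\label{cov}
P(\lambda;[c,b])=\Phi(\lambda d)-\sgn(c)\,\Pb(\lambda x(c)).
\end{equation}
Terms containing $\sgn(c)$ are zero when $c=0$. Extend $P(\lambda;J)$ to $\lambda\in[0,\infty]$ by continuity. Thus $P(0;[c,b])=(\sgn b-\sgn c)/2$, which is at most the actual coverage at $\mu=0$. Put $P_F(\lambda)=E\,P(\lambda;J)$. The minimal coverage of $F$ over all $(\mu,\sigma)$ is then $\min P_F$. Define
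\[
V(h)=\sup\{\min P_F:\ E|J|\le h\},
\]
and call a rule \emph{minimax} if it attains this supremum.

Intervals based on one observation go back to Abbott and Rosenblatt (1962). Those centered at $X/2$ were studied by Blachman and Machol (1987). Portnoy (2019) posed the minimax problem and reduced it to invariant rules by the Hunt--Stein method. Theorem 2 of Portnoy (2017) states that every rule is matched by a mixture of eight intervals of specified forms, and its corollary reduces eight to two. The choice among the resulting cases was left to computation, which suggested that randomization is unnecessary beyond a length slightly below 5. More recently, Gerard (2026) showed that a prior concentrated on $\lambda=1$ gives credible intervals that are asymptotically valid as the level tends to one. He also corrected a sign in the published version of \eqref{cov}.

Section 2 gives the form of the minimax rules for all $h>1$. It determines exactly when one interval or two intervals suffice, and identifies the rule in both cases. This proves that the cutoff suggested by Portnoy exists. It also shows that the eight-interval theorem fails for every length between 1 and that cutoff, and that no longer finite list can repair it. Section 3 gives numerical values, and Section 4 treats a multivariate observation.

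\section{The Minimax Mixture}

The constants $h_1$ and $h_2$ in the theorem are the unique solutions of explicit equations, given in Lemmas \ref{one} and \ref{edge}. The rule for $h\le1$ was stated by Portnoy (2017); we supply a different proof.

\begin{theorem}\label{main}
There are constants $1<h_\infty\le h_2<h_1$ with the following properties.
\begin{enumerate}
\item[(a)] A minimax rule exists for every $h>0$. No randomized interval $I$, invariant or not, with $E_{0,\sigma}|I|\le hE_{0,\sigma}|X|$ for all $\sigma\ge1$ has minimal coverage above $V(h)$. For $h\le1$, $V(h)=h/2$, attained by using $[0,1]$ with probability $h$ and the empty set otherwise.

\item[(b)] For $h>1$, every minimax rule has length $h$ and the form $[C,b]$. Here $C<1$ takes values in a bounded set that can accumulate only at $0$, and $b$ is the constant
\begin{equation}\label{var}
b=\frac{h+1}{2}+\frac{\operatorname{Var}C}{2h}.
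\end{equation}
If $1<h<h_1$, then $\Pr(0<C<1)>0$.

\item[(c)] For $h\ge h_1$, the only minimax rule reports $X/2\pm h|X|/2$, and $V(h)=\Phi(\lambda\rho)+\Pb(\lambda/\rho)$, where
\begin{equation}\label{lam}
\rho=\frac{h-1}{h+1},\qquad \theta=2\log\frac1\rho,\qquad \lambda^2=\frac{\theta}{\sinh\theta}.
\end{equation}

\item[(d)] For $h_2\le h<h_1$, there is only one minimax rule $F$. It uses $[-a,b]$ with probability $p$ and $[c,b]$ otherwise. Its parameters form the unique solution, with $a,\lambda>0$, $0<c<1<b$ and $0<p<1$, of $b+pa-(1-p)c=h$ and
\begin{gather}
f_\lambda(-a)=f_\lambda(c)=f_\lambda(b)=\kappa,\label{level}\\
p\,a(a+1)-(1-p)\,c(1-c)=b(b-1),\label{bal}\\
\int_{-a}^0(f_\lambda-\kappa)\ge0,\qquad \int_{-a}^c(f_\lambda-\kappa)\le0,\qquad P_F(\lambda)\le p,\label{ineq}
\end{gather}
where at least one of the last two inequalities is an equality.

\item[(e)] For $1<h<h_2$, every minimax rule uses at least three intervals. For $1<h<h_\infty$, every minimax rule uses infinitely many.
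\end{enumerate}
\end{theorem}

The proof runs through a sequence of lemmas. It rests on duality with a least favorable prior, a standard device for confidence sets (see Evans, Hansen and Stark, 2005). For a probability measure $\pi$ on $[0,\infty]$ and a number $k\ge0$, put
\[
L(J)=\int P(\lambda;J)\,d\pi-k|J|,\qquad M=\sup_JL(J)\ge0,
\]
\[
g(x)=\int_{(0,\infty)}\lambda\varphi(\lambda x)\,d\pi,\qquad m(t)=t^{-2}g(x(t)).
\]
The function $L$ is additive over abutting intervals and has density $m-k$ away from $0$ and $1$. Every rule of length at most $h$ satisfies
\begin{equation}\label{weak}
\min P_F\le\int P_F\,d\pi=E\,L(J)+kE|J|\le M+kh .
\end{equation}
Call $(\pi,k)$ a \emph{certificate} for $h$ if $M+kh=V(h)$. Given a certificate with $k>0$, a minimax rule gives equality throughout \eqref{weak}. So it has length $h$, its intervals maximize $L$ almost surely, and $P_F=V(h)$ on the support of $\pi$.

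Two properties of $f_\lambda$ will be needed. First,
\[
\partial_t\log f_\lambda(t)=-(2t^2+\lambda^2t-\lambda^2)/t^3 .
\]
So on each half-line $f_\lambda$ rises from zero to a single mode and falls back to zero (see also Robert, 1991), and the positive mode is below 1. Second, the \emph{reflection} $t\mapsto t/(2t-1)$ preserves $x(t)$. It takes an interval in $(-\infty,0]$ to a shorter interval in $[0,1/2)$ with the same coverage for all $\lambda$.

We also use two classical bounds on real zeros, counted with multiplicity (P\'olya and Szeg\H{o}, 1976, Part V, Chapter 1).
\begin{enumerate}
\item[(Z1)] Let $\beta_1<\beta_2<\cdots$ be finite in number or tend to infinity. Inside its interval of convergence, a nonzero series $\sum\alpha_je^{-\beta_js}$ has no more zeros than $(\alpha_j)$ has sign changes.
\item[(Z2)] A finite sum $\sum q_j(s)e^{-\beta_js}$, with nonzero polynomials $q_j$ and distinct $\beta_j$, has at most $\sum(1+\deg q_j)-1$ zeros.
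\end{enumerate}
Finally, suppose a function is integrable on $(0,\infty)$ and completely monotone as a function of $x^2$. By Bernstein's theorem (Feller, 1971, XIII.4) it equals $\int\lambda\varphi(\lambda x)\,d\nu$ for a positive measure $\nu$ on $(0,\infty)$, whose mass is twice the integral of the function.

\begin{lemma}\label{small}
$V(h)\le h/2$, with equality for $h\le1$.
\end{lemma}

\begin{proof}
The function $(1+\sqrt s)^{-2}$ is completely monotone, since $(1+y)^{-2}$ and the derivative of $\sqrt s$ are. So some probability measure $\pi$ on $(0,\infty)$ has $g(x)=\frac12(1+x)^{-2}$. Then $m(t)=\frac12(|t|+|t-1|)^{-2}$, which equals $1/2$ on $[0,1]$ and is smaller elsewhere. With $k=1/2$ we get $M=0$. Equality follows from $P(\lambda;[0,1])\equiv1/2$.
\end{proof}

For $h>1$ we first work within the class $\cJ=\{[c,b]:c\le1\le b\}$. Rules on $\cJ$ of bounded length form a tight family. Under weak convergence, length is lower semicontinuous and $P_F(\lambda)$ converges for $0<\lambda<\infty$, so $\min P_F$ is upper semicontinuous. For fixed $J$, $L(J)$ is continuous in $(\pi,k)$.

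For $\epsilon\ge0$ put $|[c,b]|_\epsilon=b-c+\epsilon1\{c>0\}$, which is also lower semicontinuous. Call $(F,\pi,k)$ an \emph{$\epsilon$-solution with value $\gamma$} if $F$ is carried by $\cJ$, $E|J|_\epsilon\le h$, $P_F\ge\gamma$, and
\begin{equation}\label{eps}
L([c,b])-k\epsilon1\{c>0\}\le\gamma-kh\qquad\text{for all }[c,b]\in\cJ.
\end{equation}
As in \eqref{weak}, equality then holds in \eqref{eps} for $F$-almost every interval, and $P_F=\gamma$ on the support of $\pi$.

\begin{lemma}\label{aux}
For $h>1$ and $\epsilon\ge0$ an $\epsilon$-solution exists. Every $\epsilon$-solution has these properties.
\begin{enumerate}
\item[(i)] $1/2<\gamma<1$, $0<k\le1/(h-1)$, and $\pi(\{\infty\})=0$.
\item[(ii)] The upper endpoint is a constant $b>1$, with $m(b)=k$ and $L([1,b])>0$. Moreover $m$ is strictly decreasing on $(1,\infty)$.
\item[(iii)] $C<1$ takes values in a bounded set that can accumulate only at $0$. At each nonzero value $c$, we have $x(c)>d=x(b)$, and $m-k$ changes sign from negative to positive.
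\end{enumerate}
\end{lemma}

\begin{proof}
By compactness some $F$ maximizes $\min P_F$ among rules on $\cJ$ with $E|J|_\epsilon\le h$. Let $\gamma$ be the maximum. The pairs $(P_G,E_G|J|_\epsilon)$, for rules $G$ on $\cJ$ of finite length, form a convex subset of $C[0,\infty]\times\mathbb R$. It misses the open convex set $\{(u,r):u>\gamma,\ r<h\}$. Separation gives a measure $\pi\ge0$ and a number $k\ge0$, not both zero, with
\[
\int P_G\,d\pi-kE_G|J|_\epsilon\le\gamma\,\pi([0,\infty])-kh\qquad\text{for all }G.
\]
The interval $[0,1]$ shows that $\pi\ne0$. Normalizing gives \eqref{eps}.

Now take any $\epsilon$-solution. The interval $[(1-h)/2,(1+h)/2]$ has coverage above $1/2$ for all $\lambda$, so \eqref{eps} gives $\gamma>1/2$. Also $\gamma\le P_F(1)<1$. Very long intervals in \eqref{eps} show that $k>0$, and $[0,1]$ shows that $k\le1/(h-1)$.

By additivity, $B$ almost surely maximizes $L([1,\cdot\,])$, and $C$ maximizes $L([c,1])-k\epsilon1\{c>0\}$. Since $P_F(\infty)>1/2$, some maximizer $b$ exceeds 1, and so $m(b)=k$. Hence $g\not\equiv0$, and $m$ is strictly decreasing on $(1,\infty)$. The maximizer is therefore unique, and (ii) follows.

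Since $g(d)=kb^2>k$ and $g$ decreases, $m>k$ on $[1/(1+d),1)$. Thus $C<1/(1+d)$, which gives $x(C)>d$. It also gives $P_F(\infty)=1$, so $\pi(\{\infty\})=0$. The function $m$ is analytic on $(-\infty,0)$ and on $(0,1)$, tends to zero at $-\infty$, and exceeds $k$ near 1. So the zeros of $m-k$ there form a bounded set that can accumulate only at 0. A nonzero maximizer must be an upward crossing.
\end{proof}

For such a rule, \eqref{cov} gives
\begin{equation}\label{der}
P_F'(\lambda)=d\,\varphi(\lambda d)+E\big[\sgn(C)\,x(C)\,\varphi(\lambda x(C))\big].
\end{equation}
This is a series of the type in (Z1), with $s=\lambda^2$, and its first coefficient is positive. The penalty $\epsilon$ serves to make its number of sign changes finite. The next lemma uses this to prove the inequality that will remove the restriction to $\cJ$.

\begin{lemma}\label{key}
If $\epsilon>0$, every $\epsilon$-solution has $L([t,1])\ge0$ for $0\le t<1$.
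\end{lemma}

\begin{proof}
Since $\lim_{c\downarrow0}L([c,1])\le L([0,1])$, the penalty keeps the positive values of $C$ away from 0. So there are finitely many of them, and by (Z1) $P_F'$ has finitely many zeros. Hence the part of $\pi$ in $(0,\infty)$ consists of $n$ atoms, with $1\le n<\infty$. Each is a minimum point of $P_F$, so by Rolle's theorem $P_F'$ has at least $2n-1$ zeros. By (Z1) there are points
\[
x_1<y_1<x_2<\dots<y_{n-1}<x_n,
\]
where the $x_i$ are values of $x(C)$ with $C<0$, and the $y_i$ are values with $C>0$. The equation $m(C)=k$ gives
\[
x_i>1,\qquad g(x_i)=\frac{k}{(x_i-1)^2},\qquad g(y_i)=\frac{k}{(y_i+1)^2}.
\]

The function $(1+s)g(\sqrt s)-k$ extends to all real $s$ as a sum of the type in (Z2), with at most $2n$ zeros. It is negative at $-1$, and positive at $0$ because $g(0)>g(d)>k$. It is positive at each $x_i^2$, negative at each $y_i^2$, and negative for large $s$. This locates $2n$ zeros outside $[0,x_1^2]$. Consequently
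\[
g(x)>\frac{k}{1+x^2}\qquad(0\le x\le x_1).
\]

Next, $\int_0^{x_1}g\ge k$. If $x_1>2$, this follows from $\arctan2>1$. If $x_1\le2$, it follows from $g\ge g(x_1)\ge k$ on $[0,x_1]$. These two bounds give $\int_0^yg\ge ky/(1+y)$ for all $y>0$. With $y=x(t)$, this says $L([t,1])\ge0$ for $0<t<1$. Let $t\downarrow0$ for the remaining case.
\end{proof}

\begin{lemma}\label{struct}
For $h>1$ a minimax rule and a certificate exist. Any minimax rule together with any certificate is a $0$-solution, and it satisfies \eqref{var}.
\end{lemma}

\begin{proof}
Take a convergent sequence of $\epsilon$-solutions with $\epsilon\downarrow0$. The limit is a $0$-solution, with value $\gamma$ say, and it inherits the inequality of Lemma \ref{key}. We claim that $L(J)<\gamma-kh$ for every $J\notin\cJ$.

If $J=[c,t]$ with $0\le t<1$, then $L(J)\le L([c,1])<L([c,b])\le\gamma-kh$. If $J\subset(-\infty,0)$, reflection reduces the claim to this case. If $J\subset(1,\infty)$ or $J$ is empty, then $L(J)<L([1,b])$.

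Thus $M=\gamma-kh$. By \eqref{weak}, $\gamma=V(h)$, the limit consists of a minimax rule and a certificate, and every minimax rule is carried by $\cJ$. This proves all but \eqref{var}.

We have $P_F'=0$ on the support of $\pi$ in $(0,\infty)$. Integrate \eqref{der} against $\lambda\,d\pi$, and use $g(x(t))=kt^2$ at the nonzero endpoints. The result is
\begin{equation}\label{mom}
E\,C(C-1)=b(b-1).
\end{equation}
Since $EC=b-h$, this is \eqref{var}.
\end{proof}

The function $V$ is concave, and hence continuous on $(0,\infty)$. Certificates have $k\le1/h$. So along any convergent sequence of lengths $h>1$, minimax rules and certificates have subsequential limits, and these are minimax rules and certificates for the limiting length.

The next lemma is the Hunt--Stein reduction of Portnoy (2019), in the form needed here.

\begin{lemma}\label{HS}
If $E_{0,\sigma}|I|\le hE_{0,\sigma}|X|$ for all $\sigma\ge1$, then the randomized interval $I$ has minimal coverage at most $V(h)$.
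\end{lemma}

\begin{proof}
Take the certificate from Lemma \ref{small} or \ref{struct}. Choose independently $\lambda\sim\pi$, a standard normal $Z$, a random sign $\xi$, $\log\sigma$ uniform on $[0,R]$, and $Y$ with density $|y|\varphi(y)/E|Z|$. Put
\[
\mu=\xi\sigma\lambda,\qquad X=\xi\sigma(\lambda+Z),\qquad X'=\xi\sigma|Y|,\qquad T=\frac{\lambda}{\lambda+Z}.
\]
Every interval $J$ satisfies $\Pr(T\in J)\le M+k|J|$; if $\pi$ has an atom at 0, enlarge $J$ slightly to see this.

Given $(\lambda,Z,Y)$, both $X$ and $X'$ are symmetric. Also $\log|X|$ and $\log|X'|$ are uniform on intervals of length $R$ whose offset does not depend on $R$. So the total variation distance between $(T,X)$ and $(T,X')$ tends to zero as $R\to\infty$. Since $T$ and $X'$ are independent,
\[
\Pr\{\mu\in I(X)\}\le M+kE\frac{|I(X')|}{|X'|}+o(1).
\]
Given $\sigma$, the expectation equals $E_{0,\sigma}|I|/E_{0,\sigma}|X|\le h$.
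\end{proof}

We turn to infinite mixtures. Given a minimax rule and a certificate for $h>1$, define
\[
\eta=M-L([0,b])\ge0,\qquad Q(x)=\int\Pb(\lambda x)\,d\pi .
\]
Then $Q'=-g$. By \eqref{cov}, the inequalities $L([c,b])\le M$ become
\begin{equation}\label{band}
\frac{k}{x+1}-\eta\le Q(x)\le\frac{k}{x-1}+\eta\qquad(x>1).
\end{equation}
At $x=x(C)$, the upper bound is attained if $C<0$ and the lower bound if $C>0$.

\begin{lemma}\label{zero}
If $\eta=0$, and in particular if $\Pr(C=0)>0$, then $C$ takes infinitely many values of each sign.
\end{lemma}

\begin{proof}
The upper bound in \eqref{band} gives $\pi(\{0\})=0$. The lower bound shows that $Q$ does not decay exponentially, so the support of $\pi$ accumulates at 0. Thus $P_F'$ has infinitely many zeros. Apply (Z1) to \eqref{der}.
\end{proof}

\begin{lemma}\label{inf}
There is $h_\infty>1$ such that $\eta=0$ whenever $1<h<h_\infty$.
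\end{lemma}

\begin{proof}
Suppose that $\eta>0$ along a sequence $h\downarrow1$. All limits below are along this sequence or a subsequence. Write $\gamma=V(h)$, so that $\gamma\to1/2$.

A limit of the rules is carried by $\cJ$ and is minimax for $h=1$. By the certificate in Lemma \ref{small}, it has length 1 and uses only subsets of $[0,1]$. So it is $[0,1]$. Hence $d\to0$ and $x(C)\to\infty$ in probability, while $C\ne0$ almost surely because $\eta>0$. The multiplier $k\le1$ stays away from 0, since $k=0$ in a limiting certificate would give $M=1$. Also
\[
\eta\le M-L([0,1])=\gamma-\tfrac12-k(h-1)\to0 .
\]
Define
\[
u(x)=1-2\gamma+1\{x<d\}-E\big[\sgn(C)\,1\{x(C)\le x\}\big],\qquad x>0.
\]
Then $|u|\le3$, the total variation of $u$ is at most 2, and $u\to0$ pointwise. By \eqref{cov},
\begin{equation}\label{u}
\int_0^\infty u(x)\,\lambda\varphi(\lambda x)\,dx=P_F(\lambda)-\gamma\ge0\qquad(0<\lambda<\infty),
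\end{equation}
with equality on the support of $\pi$. Put $\tau=\eta/k$. We derive incompatible bounds for
\[
\Gamma(K)=\int_K^\infty\frac{|u(x)|}{x(1+\tau x^2)}\,dx .
\]

\emph{Part 1: a lower bound.} The function $\tilde g(x)=(g(x)+k\tau)/(1+\tau x^2)$ is integrable and completely monotone in $x^2$. So \eqref{u} gives $\int u\tilde g\ge0=\int ug$. Set
\[
W(x)=\frac{\tau x^2}{1+\tau x^2},\qquad D(x)=Q(x)-\frac kx .
\]
Then $\tilde g-g=WD'$, and therefore $\int_0^\infty uWD'\ge0$.

Fix $K\ge2$. Since $xg(x)\le1$, we have $|WD'|\le\tau(x+1)$. So the integral over $(0,K)$ is $o(\tau)$. Integrate by parts on $(K,\infty)$. The boundary term at $K$ is $o(\tau)$. The term at infinity is $u(\infty)D(\infty)=(P_F(0)-\gamma)\,\pi(\{0\})=0$. Hence
\begin{equation}\label{parts}
\int_{(K,\infty)}WD\,du\le o(\tau)+\int_K^\infty|uD|\,W'\,dx .
\end{equation}

For $x\ge2$, \eqref{band} gives $|D|\le2(kx^{-2}+\eta)$. At each jump of $u$ in $(K,\infty)$, the equality cases of \eqref{band} show that $D$ has the sign of the jump and that $|D|\ge\frac12(kx^{-2}+\eta)$. By the choice of $\tau$,
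\[
(kx^{-2}+\eta)\,W=k\tau,\qquad (kx^{-2}+\eta)\,W'=\frac{2k\tau}{x(1+\tau x^2)} .
\]
So \eqref{parts} yields $\frac12\Pr(x(C)>K)\le o(1)+4\Gamma(K)$. Thus $\liminf\Gamma(K)\ge1/8$ for each fixed $K$. We may therefore choose $K=K_h\to\infty$ so slowly that
\begin{equation}\label{ninth}
\Gamma(K_h)\ge1/9\quad\text{eventually}.
\end{equation}

\emph{Part 2: a local estimate.} Put
\[
A(r)=\int_r^{2r}|u(x)|\frac{dx}x,\qquad N(r)=\int_0^\infty\min(x/r,\,r/x)^{1/2}\,|du|(x).
\]
We claim that $A(r)/N(r)\to0$ uniformly for $K_h\le r\le\eta^{-3/4}$.

If not, there is a sequence of such $r$ along which $N(r)/A(r)$ is bounded. The functions $v(x)=u(rx)/A(r)$ then satisfy $\int_1^2|v|\,dx/x=1$, and $\int\min(x,1/x)^{1/2}|dv|$ is bounded. So they are dominated by a fixed multiple of $\max(x,1/x)^{1/2}$. By Helly's theorem a subsequence converges pointwise to a function $v_*$, and $\int_1^2|v_*|\,dx/x=1$.

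Since $r\to\infty$ and $r\eta\to0$, \eqref{band} gives $(r/k)Q(rx)\to1/x$ for each $x>0$. These functions are convex, so their derivatives converge:
\[
\frac{r^2}{k}\,g(rx)\longrightarrow\frac1{x^2}=\int_0^\infty\lambda e^{-\lambda^2x^2/2}\,d\lambda .
\]
Both sides are Laplace transforms in $x^2$. By the continuity theorem (Feller, 1971, XIII.1) the underlying measures converge vaguely, and the limit has full support. So every $\lambda>0$ is a limit of points $\lambda_r$ with $\lambda_r/r$ in the support of $\pi$.

At these points \eqref{u} gives $\int v(x)\varphi(\lambda_rx)\,dx=0$. By dominated convergence, $\int v_*(x)\varphi(\lambda x)\,dx=0$ for all $\lambda>0$. Uniqueness of Laplace transforms forces $v_*=0$ almost everywhere. This contradiction proves the claim.

\emph{Part 3: an upper bound.} Let $r_j=2^jK_h$ for $j\ge0$. Summing geometric series gives $\sum_jN(r_j)\le7\int|du|\le14$. Therefore
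\[
\Gamma(K_h)\le\sum_{r_j\le\eta^{-3/4}}A(r_j)+\int_{\eta^{-3/4}}^\infty\frac{3\,dx}{\tau x^3}=o(1)+\tfrac32k\eta^{1/2}\to0 .
\]
This contradicts \eqref{ninth}.
\end{proof}

It remains to find the minimax rules that use one or two intervals.

\begin{lemma}\label{max}
Let $a>0$ and $0<c<1<b$ satisfy \eqref{level}. Let $\pi=w\delta_0+(1-w)\delta_\lambda$ and $k=(1-w)\kappa$, with $0\le w<1$. Suppose that $\int_{-a}^0(f_\lambda-\kappa)\ge0$ and $L([-a,c])\ge0$. Then $[-a,b]$ maximizes $L$. The interval $[c,b]$ also does if $L([-a,c])=0$, and there are no other maximizers.
\end{lemma}

\begin{proof}
The hypotheses and the shape of $f_\lambda$ imply that $f_\lambda>\kappa$ exactly on $(-a,-a')\cup(c,b)$, for some $0<a'<a$. Write $L([s,t])=H(t)-H(s)$ with $H(-a)=0$. Then $H(0-)\ge0$, $H(0+)>H(c)\ge0$, and $H(0)$ is the average of $H(0-)$ and $H(0+)$. So $H>0$ on $(-\infty,b]$, except at $-a$ and possibly at $c$.

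By reflection, $H(-a')<L([c,b])\le H(b)$. The value of $f_\lambda$ at $a/(2a+1)$ is $(2a+1)^2\kappa$, so
\begin{equation}\label{cbound}
c<a/(2a+1).
\end{equation}
Reflection then gives
\[
\int_0^b(f_\lambda-\kappa)>\int_0^{a/(2a+1)}(f_\lambda-\kappa)>\int_{-a}^0(f_\lambda-\kappa)\ge0,
\]
so that $H(0+)<H(b)$. Hence $b$ is the unique maximizer of $H$ on $[-a,\infty)$. Intervals disjoint from $[-a,b]$ have $L\le0$, and the lemma follows.
\end{proof}

\begin{lemma}\label{one}
For $h>1$ put $a=(h-1)/2$ and $b=a+1$, and define $\lambda$ by \eqref{lam}. Then \eqref{level} holds for a unique $c\in(0,1)$. The function
\[
\Delta(h)=\int_{-a}^c(f_\lambda-\kappa)=\Pb(\lambda/\rho)+\Pb(\lambda x(c))-\kappa(a+c)
\]
has exactly one zero, $h_1$. A single interval is minimax for $h>1$ if and only if $h\ge h_1$, and then $[-a,b]$ is the only minimax rule.
\end{lemma}

\begin{proof}
By \eqref{var}, the only candidate is $[-a,b]$. Its coverage $\Phi(\lambda\rho)+\Pb(\lambda/\rho)$ equals 1 at $0$ and at $\infty$. Its only critical point is given by \eqref{lam}, which is equivalent to $f_\lambda(-a)=f_\lambda(b)$. The shape of $f_\lambda$ then determines $c$.

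If $[-a,b]$ is minimax, the certificate must be $(\delta_\lambda,\kappa)$, and comparison with $[c,b]$ gives $\Delta\ge0$. Conversely, if $\Delta\ge0$, then Lemma \ref{max} with $w=0$ gives equality in \eqref{weak}. Any minimax rule is then a mixture of $[-a,b]$ and $[c,b]$ of length exactly $h$, so it is $[-a,b]$.

It remains to find the sign of $\Delta$. If $a\le1$, then $\theta>1$ and $2\rho\ge a$, so $\lambda^2>2\theta\rho^2>a\rho$. With $z=\lambda/\rho$, this gives
\[
\Pb(z)<\varphi(z)/z<\lambda\varphi(z)/a=\kappa a,
\]
and so $\Delta<\int_{-a}^0(f_\lambda-\kappa)<0$. As $a\to\infty$, we have $\Delta\ge\Pb(\lambda/\rho)-\kappa b\to\Pb(1)>0$.

Now let $a>1$, and let primes denote derivatives in $a$. The integrand in $\Delta$ vanishes at both limits, and $a(a+1)+c(1-c)=(a+c)(b-c)$. Hence
\[
\Delta'=-\kappa(a+c)\big[(\log\kappa)'+(b-c)(\log\lambda)'\big].
\]
Here
\[
0<(\log\lambda)'=\frac{\coth\theta-1/\theta}{ab}\le\frac{\theta}{3ab}\le\frac{2}{3a^2b}.
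\]
Since $\kappa=\lambda\varphi(\lambda\rho)/b^2$ and $\lambda\rho$ increases, $(\log\kappa)'\le(\log\lambda)'-2/b$. So the bracket is at most $\frac2b\big(\frac{a+2}{3a^2}-1\big)<0$, and $\Delta'>0$.
\end{proof}

\begin{lemma}\label{two}
Let $1<h<h_1$. Every minimax rule has $\Pr(C>0)>0$. A rule with two intervals is minimax if and only if it satisfies the conditions in Theorem \ref{main}(d). In that case it is the only minimax rule, and $\lambda$ is the only minimum point of $P_F$ in $(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose $C\le0$ almost surely. Then $C<0$ by Lemma \ref{zero}, so $P_F(0)=1$. By (Z1), $P_F'$ has at most one zero. Thus $\pi$ is a point mass and $m=f_\lambda$. This density crosses $k$ upward at only one negative point. So $C$ is constant, contrary to Lemma \ref{one}.

Now let a minimax rule use two intervals. By Lemma \ref{zero}, $C\ne0$, and so $p=\Pr(C<0)=P_F(0)>1/2$. The values of $C$ are therefore $-a<0$ and $c>0$. By (Z1), $P_F'$ has at most two zeros, so $P_F$ has at most one minimum point in $(0,\infty)$. Hence every certificate has the form in Lemma \ref{max}.

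Lemma \ref{aux} gives \eqref{level}, and \eqref{mom} gives \eqref{bal}. Both intervals maximize $L$, so
\begin{equation}\label{w}
L([-a,c])=w+(1-w)\int_{-a}^c(f_\lambda-\kappa)=0 .
\end{equation}
Also $L([-a,t])\ge0$ for $-a<t<0$. Finally $P_F(\lambda)\le P_F(0)=p$, with equality if $w>0$. These facts give \eqref{ineq} and its equality condition.

Conversely, assume the conditions and define $w\in[0,1)$ by \eqref{w}. By Lemma \ref{max}, the two intervals are exactly the maximizers of $L$. By \eqref{der}, \eqref{level} and \eqref{bal}, $P_F'(\lambda)=0$. We also have $P_F(\lambda)\le\min\{P_F(0),P_F(\infty)\}$.

Suppose $P_F$ had a smaller minimum, at $\lambda'$. Then $\lambda$ and $\lambda'$ would be the only zeros of $P_F'$, and both would be simple. So $P_F$ would decrease from $\lambda$ all the way to the end of $[0,\infty]$ on the side opposite to $\lambda'$, which is impossible. Thus $\pi$ is carried by minimum points of $P_F$, and equality holds in \eqref{weak}. Any minimax rule uses the same two intervals, and its length determines $p$.
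\end{proof}

\begin{lemma}\label{edge}
There is at most one choice of $a,\lambda>0$, $0<c<1<b$ and $0<p<1$ that satisfies \eqref{level}, \eqref{bal} and
\begin{equation}\label{h2}
\int_{-a}^0(f_\lambda-\kappa)=0,\qquad P_F(\lambda)=p .
\end{equation}
\end{lemma}

\begin{proof}
Write $z_t=\lambda x(t)$ and $z=z_{-a}$. By \eqref{level}, $\kappa a(a+1)=z\varphi(z)$. The first equation in \eqref{h2} says $\Pb(z)=\kappa a$, which is equivalent to $\lambda=z-\Pb(z)/\varphi(z)$. The right side has positive derivative, so $z$, $a$ and $\kappa$ are smooth functions of $\lambda$. Since $a+1=z\varphi(z)/\Pb(z)$, the bounds $z/(1+z^2)<\Pb(z)/\varphi(z)<1/z$ give
\[
a<z^2<a+1 .
\]

Let a dot denote $\lambda\,d/d\lambda$. Differentiating $\Pb(z)=\kappa a$ gives $\dot\kappa=-(a+1)\kappa$. So the set of $\lambda$ with $\kappa<f_\lambda(1)=\lambda\varphi(0)$ is an interval. On this interval \eqref{level} defines $b$ and $c$, and \eqref{bal} defines a real number $p$. Differentiating \eqref{level},
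\begin{equation}\label{tdot}
\dot t=t(t-1)\,\frac{a+2-z_t^2}{2t-2+z_t^2}\qquad(t=-a,\,c,\,b).
\end{equation}
Put $P=\Phi(z_b)+p\Pb(z)-(1-p)\Pb(z_c)$. It suffices to show that $\dot p>\dot P$ whenever $p=P$.

We first collect some bounds at such a point. By \eqref{cbound}, $0<z_b<z<z_c$. As an affine function of $p$ alone, $p-P$ is therefore negative at $1/2$ and positive at 1. So $1/2<p<1$, and \eqref{bal} gives $b<a+1$. Hence $f_\lambda(a+1)<f_\lambda(-a)$. This says $\lambda^2<\theta/\sinh\theta$ with $\theta=2\log(1+1/a)$, so $\lambda<1$. It follows that
\[
z_b^2<\frac{a^2}{(a+1)^2}=\frac{\lambda^2}{z^2}\le\min\Big(\frac a4,\frac1a\Big)\le\frac12 .
\]
From $\kappa<f_\lambda(1)$ we get $a^2>e^{-z^2/2}>e^{-(a+1)/2}$, and so $a>1/2$.

Set
\[
q=\Pb(z)+\Pb(z_c),\qquad S=a(a+1)+c(1-c),\qquad \omega=\frac{\kappa S}{1-q}.
\]
By \eqref{cbound}, $c(1-c)<a(a+1)/(2a+1)^2$ and $a+c<2a(a+1)/(2a+1)$. Since $\kappa a(a+1)=z\varphi(z)<1/4$, we get $\kappa S<5/16$ and $q<\kappa(a+c)<1/4$. Thus $0<\omega<1/2$.

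By \eqref{bal}, the partial derivative of the coverage in $\lambda$ vanishes. So $\dot P=q\dot p+\kappa(\dot b+p\dot a-(1-p)\dot c)$. Combining this with the derivative of \eqref{bal} gives
\[
\frac{S(\dot p-\dot P)}{1-q}=(2b-1-\omega)\dot b-p(2a+1+\omega)\dot a+(1-p)(1-2c+\omega)\dot c .
\]
The last term is positive, by \eqref{tdot} and $z_c^2=z^2+4\log(a/c)>a+2$. For the first term, \eqref{tdot} and the bounds on $b$ and $z_b$ give
\[
\frac{(2b-1-\omega)\dot b}{b(b-1)}\ge\frac{(2a+\frac12)(a+2-z_b^2)}{2a+z_b^2}\ge\frac{(4a+1)(3a+8)}{18a}.
\]
For the second, $0<\dot a<2a(a+1)/(a+2)$. Also \eqref{bal} and $p>1/2$ give $b(b-1)>pa(a+1)(1-(2a+1)^{-2})$. Hence
\[
\frac{p(2a+1+\omega)\dot a}{b(b-1)}\le\frac{(4a+3)(2a+1)^2}{4a(a+1)(a+2)} .
\]
The first of these bounds exceeds the second by
\[
\frac{24a^4-2a^3+22a^2+44a+5}{36a(a+1)(a+2)}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
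Lemmas \ref{small}--\ref{HS}, \ref{one} and \ref{two} prove (a), (b) and (c). Lemmas \ref{zero} and \ref{inf} prove the second assertion of (e).

Let $\cH$ be the set of $h>1$ for which some minimax rule uses at most two intervals. It is closed in $(1,\infty)$, contains $[h_1,\infty)$, and misses $(1,h_\infty)$. Take $h^*\in\cH$ with $h^*\le h_1$, and let $F^*$ be its unique minimax rule. Suppose its parameters satisfy $\int_{-a}^0(f_\lambda-\kappa)>0$. This holds at $h_1$, since $\Delta(h_1)=0$. We show that $h^*$ is interior to $\cH$.

Let $h\to h^*$, with minimax rules $F$. Then $F\to F^*$. Along a subsequence the certificates converge to a certificate for $h^*$, which has the form in Lemma \ref{max}. For $|t|\le\delta<a$,
\[
L([-a,t])\ge L([-a,-\delta])-2k\delta .
\]
For small fixed $\delta$ the right side has a positive limit. So eventually $|C|>\delta$ almost surely, and $x(C)$ is uniformly bounded.

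The functions \eqref{der} are then entire in $s=\lambda^2$ and converge locally uniformly. By (Z1), their limit has at most two real zeros. The minimum points of $P_F$ stay in a bounded interval, because $P_F(\lambda)\ge1-2\Pb(\lambda d)$, $d$ has a positive limit, and $V(h^*)<1$. By Hurwitz's theorem, $P_F'$ eventually has at most two zeros in that interval. So $P_F$ has at most one minimum point in $(0,\infty)$, and $m$ is a multiple of a single density $f_\lambda$. It crosses $k$ upward at most twice, and hence $h\in\cH$.

Every boundary point of $\cH$ therefore lies below $h_1$ and has $\int_{-a}^0(f_\lambda-\kappa)=0$. The second inequality in \eqref{ineq} is then strict, so \eqref{h2} holds. By Lemma \ref{edge}, there is exactly one boundary point. Call it $h_2$. Then $\cH=[h_2,\infty)$ with $h_\infty\le h_2<h_1$. With Lemmas \ref{one} and \ref{two}, this proves (d) and the rest of (e).
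\end{proof}

\begin{corollary}
A mixture of the eight intervals in Theorem 2 of Portnoy (2017) can be minimax if and only if $h\le1$ or $h\ge h_1$.
\end{corollary}

\begin{proof}
The list contains the empty set, $[0,1]$, and an interval $[c_1,c_2]$ with arbitrary $c_1\le0$ and $c_2\ge1$. None of its members has a lower endpoint in $(0,1)$. Apply (a), (b) and (c).
\end{proof}

Thus every minimax rule with $1<h<h_1$ is a counterexample to that theorem. The discrepancy comes from Lemma 2 of that paper, where the inflection points are computed as values of $1/c$ and then used as values of $c$. Just to the right of zero, the coverage is concave in the lower endpoint, not convex.

\section{Some numerical values}

No optimization is needed when $h\ge h_2$. The threshold $h_1$ is the root of $\Delta$; for example, $\Delta(4.8)\approx-0.003$ and $\Delta(5)\approx0.0015$. The threshold $h_2$ is the length of the solution in Lemma \ref{edge}, and can be found by varying $z$ alone. At $z=1.34$ and $z=1.35$, the difference $p-P$ is about $-0.013$ and $0.005$. The following values are rounded, and none of them is used in a proof.

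\begin{center}
\begin{tabular}{rcccccc}
$h$ & $\lambda$ & $a$ & $b$ & $c$ & $p$ & $V(h)$\\ \hline
$h_2\approx3.16$ & 0.795 & 1.44 & 2.16 & 0.20 & 0.73 & 0.730\\
3.91 & 0.850 & 1.71 & 2.52 & 0.21 & 0.83 & 0.770\\
$h_1\approx4.93$ & 0.946 & 1.97 & 2.97 & -- & 1 & 0.811\\
9.58 & 0.986 & 4.29 & 5.29 & -- & 1 & 0.900\\
19.30 & 0.996 & 9.15 & 10.15 & -- & 1 & 0.950
\end{tabular}
\end{center}

The proof of Lemma \ref{inf} uses compactness and gives no numerical value for $h_\infty$. For $1<h<h_2$, Theorem \ref{main} gives the form of the minimax rules, but not their atoms or their uniqueness.

\section{Multivariate Confidence Balls}

\begin{theorem}
Let $X\sim\mathcal N_p(\mu,\Sigma)$, with $\mu$ and the positive definite matrix $\Sigma$ unknown. Suppose a randomized confidence set $\mathcal S$ satisfies $E_{0,\Sigma}\operatorname{diam}\mathcal S\le hE_{0,\Sigma}\|X\|$ for all $\Sigma$. Then its minimal coverage is at most $V(h)$. For $h\ge h_1$, this bound is attained in every dimension by the ball
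\[
\{\mu:\ \|\mu-X/2\|\le h\|X\|/2\}.
\]
\end{theorem}

\begin{proof}
Take $\mu=(\mu_1,0,\dots,0)$ and $\Sigma=\operatorname{diag}(\sigma^2,\delta^2,\dots,\delta^2)$, with $\delta$ fixed. Let $I$ be the smallest closed interval containing the projection of $\mathcal S$ on the first axis. This is a randomized interval for $\mu_1$ based on $X_1$. For $\sigma\ge1$ it satisfies $E_{0,\sigma}|I|\le h(1+p\delta)E_{0,\sigma}|X_1|$. Apply Lemma \ref{HS} and let $\delta\downarrow0$ to get the bound.

The ball has diameter $h\|X\|$. It covers $\mu$ exactly when
\[
\|\mu\|^2-\mu'X\le\tfrac14(h^2-1)\|X\|^2 .
\]
This always holds if $\mu=0$. Otherwise $Y=\mu'X/\|\mu\|$ is normal with mean $\|\mu\|$, and $|Y|\le\|X\|$. So the ball covers $\mu$ whenever $Y/2\pm h|Y|/2$ covers $\|\mu\|$. By Theorem \ref{main}(c), this has probability at least $V(h)$.
\end{proof}

By \eqref{lam}, $1-V(h)\sim4\varphi(1)/h$ as $h\to\infty$. The smallest $h$ that gives coverage $1-\alpha$ is therefore asymptotic to $4\varphi(1)/\alpha$, whatever the dimension. In particular, when $p\ge2$ and $\alpha$ is small, the radius $3.85\,\alpha^{-1/p}\|X\|$ in Theorem 3 of Portnoy (2017) does not give coverage $1-\alpha$ uniformly in $\Sigma$.

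\end{document}
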